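# The Limits of Density-Free Inference in Single-Index Quantile Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Liu (2012) measure smoothness in the rank of a covariate and obtain confidence intervals for conditional quantiles without assuming that the covariate has a density. We study how far this extends to single-index models with $d$ covariates, given a root-$n$ estimator of the index coefficient. First, continuity of the index distribution is not enough. At a prescribed point, no valid interval has any guaranteed rate, so their single-index theorem needs a further assumption. For $d\ge3$, uniformly valid intervals can be forced to shrink arbitrarily slowly, along a subsequence, at almost every point. Second, let the covariates be bounded, the link have a Lipschitz derivative in the rank, the error density be bounded above and below near zero, and the distribution function of the index be Hölder of order $a$. Up to logarithms, the minimax average length is $n^{-\kappa}$, where $\kappa$ is the median of $1/3$, $a(d+2)/(8a+2d-4)$ and $2/5$. The lower bound holds for all $a$. The upper bound holds if $a\ge2/5$ or the slope of the link is bounded below by a positive constant. For $d\ge3$, with or without monotonicity, the univariate rate is therefore attainable up to logarithms if and only if $a\ge4(d-2)/(5d-6)$.

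**Keywords:** Confidence Band; Minimax Length; Rank Transformation; Single-Index Quantile Regression; Singular Design

**JEL Codes:** C12; C14; C21

## 1 Introduction

Thompson (1936) showed that two order statistics give a confidence interval for a quantile without any knowledge of the underlying density. Zhou and Portnoy (1996) carried this direct approach to linear quantile regression, and Fan and Liu (2012) to nonparametric and semiparametric models. See Bugni, Canay, and Kim (2026) for recent work on the order statistic version.

A distinctive feature of Fan and Liu's intervals is that the covariate need not have a density. Following Stute (1986), they smooth over ranks and impose smoothness on the rank scale. With one covariate this removes the design from the problem, since ranks are uniform. Their Theorem 3.3 states the same freedom for single-index models: the index need only have a continuous distribution function, and any root-$n$ consistent estimator of its coefficient may be plugged in.[^1]

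Other work on single-index models measures smoothness in the index itself and assumes a regular design. This includes Härdle, Hall, and Ichimura (1993) on smoothing, Gaïffas and Lecué (2007) on integrated risk, Lepski and Serdyukova (2014) on pointwise risk, and Balabdaoui, Durot, and Jankowski (2019) on monotone links. Their common conclusion is that the univariate rate is attainable. At the other extreme, Barber (2020) shows that confidence intervals for a binary regression function cannot shrink when nothing is assumed about it. Neither line of work says how much regularity of the design is needed for inference in the rank-smooth model.

We answer this question in two parts. First, we give two examples in which the design, the link and the error law are known, and yet no method has a guaranteed rate. One has two covariates and concerns a prescribed point. It refutes Theorem 3.3 of Fan and Liu as stated. The other has three covariates and concerns uniformly valid intervals at almost every point. It persists when the coefficient is known to within $e^{-n}$.

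Second, we find the minimax average length, up to logarithms, for bounded covariates and an index whose distribution function is Hölder of order $a$. Our upper bound requires $a\ge2/5$ or a link with slope bounded below. A root-$n$ error in the coefficient can move a rank by $n^{-a/2}$, which suggests that the rate $n^{-2/5}$ needs $a\ge4/5$. For $d\ge3$ the true threshold is $4(d-2)/(5d-6)$. Below it, the dimension reappears in the exponent until the rate reaches $n^{-1/3}$. The loss is specific to inference, because under the same conditions estimation in $L_1$ keeps the univariate rate.

Several of our tools are borrowed. The lower bounds use the two-point argument for interval length, as in Low (1997). Bands obtained by inverting sign tests appear in Dümbgen and Johns (2004). The width of our band is a quantitative form of the region of disagreement of Hanneke (2007), and we control it with the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975). The closest geometric precedent is Kane, Lovett, Moran, and Zhang (2017), on learning halfspaces from noiseless comparisons. They found a break between two and three dimensions. Theorem 2.3 nests infinitely many configurations of the kind used in their lower bound, and Lemma C.4 adapts their subset-sum argument.

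Section 2 presents the model and the two examples. Section 3 gives the minimax rate, and Section 4 constructs a band that attains it. Section 5 concludes. The proofs are in the Appendices.

[^1]: All references are to the December 2012 version. We make no claim about later versions.

## 2 Single-Index Quantile Regression Without a Density

Let $\{Y_i,Z_i\}_{i=1}^n$ be a random sample, where $Z$ has law $\mu$ on $\mathbb R^d$ and $d\ge2$. For $b\in\mathbb R^{d-1}$, put $\beta_b=(1,b')'$ and let $F_b$ be the distribution function of $Z'\beta_b$. The population rank of $z$ is $U_b(z)=F_b(z'\beta_b)$. The model is

$$Y=\xi(Z)+\varepsilon,\qquad \xi(z)=m_0\big(U_{b_0}(z)\big),\qquad \Pr[\varepsilon\le0\mid Z]=p, \tag{1}$$

with $F_{b_0}$ continuous. We fix $p\in(0,1)$ and $\alpha\in(0,1/2)$, and write $|C_n|$ for the length of an interval $C_n$.

Given $\mu$, let $P_b$ denote the *Gaussian submodel*: the coefficient is $b$, the link is $m_0(u)=u$, and $\varepsilon+\Phi^{-1}(p)$ is standard normal and independent of $Z$.

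### 2.1 Inference at a Prescribed Point

**THEOREM 2.1** *Let $\tau_n\to0$ be positive. There are a compactly supported law $\mu$ on $\mathbb R^2$ and an interior point $z_0$ of its support such that:*

*(i) every $F_b$ is continuous, and $b\in[0,1]$ has a uniformly root-$n$ consistent estimator under $P_b$;*

*(ii) no sequence of intervals $C_n$ satisfies, for every $b\in[0,1]$, both $\liminf_nP_b\big(U_b(z_0)\in C_n\big)\ge1-\alpha$ and $|C_n|=O_{P_b}(\tau_n)$.*

Part (ii) asks for no uniformity in $b$. It therefore applies to the notion of validity used by Fan and Liu.

**Corollary 2.2** *Take $\tau_n=n^{-1/3}$ in Theorem 2.1. Every $P_b$ satisfies Assumption (Z2) of Fan and Liu (2012). For any kernel and bandwidth satisfying their Assumptions (K) and (HS), and any estimator that is root-$n$ consistent at each $b\in[0,1]$, their interval $\mathrm{CISI}_{1-\alpha}$ at $z_0$ has lower limiting coverage below $1-\alpha$ for some $b\in[0,1]$.*

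The step that fails is their Lemma B.2. When $F_b$ is merely continuous, a root-$n$ change of coefficient can move a rank by far more than that lemma allows.

### 2.2 Inference at Almost Every Point

One might hope that such points are exceptional. With three covariates they can have full measure.

**THEOREM 2.3** *Let $d\ge3$ and let $\tau_n\to0$ be positive. There is a compactly supported $\mu$, with every $F_b$ continuous, such that the following holds for $\mu$-almost every $z$. If intervals $C_n$ satisfy*

$$\liminf_n\ \inf_{|b|\le e^{-n}}P_b\big(U_b(z)\in C_n\big)\ge1-\alpha,$$

*then $\limsup_nP_0(|C_n|>\tau_n)\ge1-2\alpha$.*

## 3 The Minimax Length of Confidence Intervals

We now quantify continuity. Fix $L\ge10$, large enough that the Gaussian error above satisfies Assumption (B).

**Assumption (S).** On $[0,1]$ we have $|m_0|\le L$ and $|m_0'|\le L$, and $m_0'$ is Lipschitz with constant $L$.

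**Assumption (B).** $|Z|\le L$, and on $[-1,1]$ the error has a conditional density given $Z$ that lies between $1/L$ and $L$.

**Assumption (R).** $|b_0|\le n^{-1/2}$.

**Assumption (H$_a$).** $F_{b_0}(x+\delta)-F_{b_0}(x)\le L\delta^a$ for all $x$ and all $\delta>0$, where $a\in(0,1]$.

**Assumption (M).** $m_0'\ge1/L$.

Assumption (S) is the rank smoothness of Fan and Liu, imposed on the link instead of the conditional distribution function. Assumption (R) stands for a root-$n$ pilot estimate, located at zero; see Remark 4.1. Assumption (H$_a$) means a bounded index density when $a=1$, and allows singular laws when $a<1$. Assumption (M) is used only where stated.

Let $\mathcal P_n(a)$ consist of the models (1) satisfying (S), (B), (R) and (H$_a$), and let $\mathcal P_n^+(a)$ be the subclass satisfying (M). Define

$$\mathcal L_n(\mathcal P)=\inf_{C_n}\ \sup_{P\in\mathcal P}\ E_P\int|C_n(z)|\,\mu(dz).$$

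The infimum is over procedures with $P(\xi(z)\in C_n(z))\ge1-\alpha$ for every $P\in\mathcal P$ and every $z$ in the support of its design. Put

$$\kappa_0=\frac{a(d+2)}{2(4a+d-2)},\qquad \kappa=\min\Big\{\frac25,\ \max\Big\{\frac13,\ \kappa_0\Big\}\Big\}.$$

**THEOREM 3.1** *Let $d\ge2$ and $a\in(0,1]$. There are constants $c,C>0$ such that, for all large $n$,*

$$c\,n^{-\kappa}\le\mathcal L_n\big(\mathcal P_n^+(a)\big)\le C\,n^{-\kappa}(\log n)^{7/3}.$$

*For $\mathcal P_n(a)$, the lower bound holds for every $a$ and the upper bound holds for $a\ge2/5$.*

For $d\ge3$ we have $\kappa_0\ge2/5$ exactly when $a\ge4(d-2)/(5d-6)$. This threshold is at least $4/9>2/5$, so the next result needs no monotonicity.

**Corollary 3.2** *For $d\ge3$, $\mathcal L_n(\mathcal P_n(a))=n^{-2/5+o(1)}$ if and only if $a\ge4(d-2)/(5d-6)$.*

The exponent has two elbows.

| | $d\ge3$ | $d=3$ | $d=4$ | $d\to\infty$ |
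|---|---|---|---|---|
| $\kappa=1/3$ for $a$ at most | $2(d-2)/(3d-2)$ | $2/7$ | $2/5$ | $2/3$ |
| $\kappa=2/5$ for $a$ at least | $4(d-2)/(5d-6)$ | $4/9$ | $4/7$ | $4/5$ |

The least favorable design is a union of segments that are almost orthogonal to the index direction. A root-$n$ tilt reverses the order within a few segments and leaves every other rank unchanged. Each segment is reversed by some tilt, and no tilt can be reliably detected.

## 4 A Confidence Band Attaining the Rate

We split the sample. To simplify notation we suppose that there are $2n$ observations, which affects only constants. Put

$$h=(\log n/n)^{1/5},\qquad r=h^2,\qquad e_n=C_1\sqrt{\log n/n},\qquad \epsilon_n=C_3r.$$

The constants $C_1,\dots,C_4$ are chosen successively, large enough in terms of $d$ and $L$. Let $\mathcal B=\{b:|b|\le n^{-1/2}\}$. Let $\widehat F_b$ be the empirical distribution function of $\{Z_i'\beta_b\}_{i\le n}$, and put $\widehat U_b(z)=\widehat F_b(z'\beta_b)$ and $R_i^b=\widehat U_b(Z_i)$.

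**Step 1.** Let $\mathcal A$ consist of the sets

$$\{i\le n:R_i^b\ge u,\ R_i^c\le v\}\quad\text{and}\quad\{i\le n:R_i^b\ge u,\ R_i^c\le v,\ R_i^b>R_i^c\},$$

for $b,c\in\mathbb R^{d-1}$ and $u,v\in[0,1]$. Fix a finite uniform $1/n$-net inside the class of links satisfying (S), and also (M) if it is assumed. Choose $\widehat m$ in the net and $\widehat b\in\mathcal B$ such that the $R_i^{\widehat b}$ are distinct and

$$\Big|\sum_{i\in A}\big(1\{Y_i\le\widehat m(R_i^{\widehat b})\}-p\big)\Big|\le C_2\sqrt{|A|\log n}\quad\text{for all }A\in\mathcal A. \tag{2}$$

Write $\widehat g_b=\widehat m\circ\widehat U_b$ and $g_b=m_0\circ U_b$.

**Step 2.** Let $V$ be the set of $b\in\mathcal B$ that pass the following tests. For every $c\in\mathbb R^{d-1}$, every sign $\varsigma=\pm1$ and every $t\in\{4\epsilon_n,8\epsilon_n,16\epsilon_n,\dots\}\cap(0,2L]$, put $A=\{i>n:\varsigma(\widehat g_b-\widehat g_c)(Z_i)>t\}$ and require

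$$\varsigma\sum_{i\in A}\big(1\{Y_i\le\widehat g_b(Z_i)-\varsigma\epsilon_n\}-p\big)\le C_4\sqrt{|A|\log n}. \tag{3}$$

When (H$_a$) is assumed, require also that $\widehat F_b(x+\delta)-\widehat F_b(x)\le L\delta^a+2e_n$ for all $x$ and $\delta>0$.

The band is

$$\mathrm{CB}(z)=\Big[\inf_{b\in V}\widehat g_b(z)-\epsilon_n,\ \sup_{b\in V}\widehat g_b(z)+\epsilon_n\Big]\cap[-L,L].$$

If Step 1 has no solution or $V$ is empty, we report $[-L,L]$. No density is estimated.

**THEOREM 4.1** *Suppose Assumptions (S), (B) and (R) hold, and either (I) Assumption (H$_a$) holds with $a\ge2/5$, or (II) Assumption (M) holds. Uniformly over such models, the following hold with probability at least $1-C/n$:*

*(i) $\xi(z)\in\mathrm{CB}(z)$ for all $z$, and $\int|\widehat g_b-\xi|\,d\mu\le Cr$ for every $b\in V$;*

*(ii) under (H$_a$),*

$$\int|\mathrm{CB}|\,d\mu\le C\min\big\{r+n^{-\kappa_0}\sqrt{\log n},\ \ n^{-1/3}(\log n)^{7/3}\big\};$$

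*(iii) if $d=2$, then $\int|\mathrm{CB}|\,d\mu\le Cr$.*

In case (II), parts (i) and (iii) require only continuity of $F_{b_0}$. Thus, under (M), inference at the univariate average length with no quantitative condition on the index law is possible for $d=2$. By Theorem 3.1 it is impossible for $d\ge3$.

The next lemma contains all the statistical input. The rest of the proof is geometric.

**Lemma 4.2** *Under the conditions of Theorem 4.1, with probability at least $1-C/n$, we have $\sup_{b,z}|\widehat g_b(z)-g_b(z)|\le\epsilon_n$, $b_0\in V$, and*

$$\mu\big(|g_b-\xi|>t\big)\le\frac{C\log n}{nt^2}\quad\text{for all }b\in V\text{ and }t\ge8\epsilon_n.$$

**Remark 4.1.** The proof uses only that $\mathcal B$ contains $b_0$, lies in the unit ball, has diameter $O(n^{-1/2})$, and does not depend on the second half of the sample. If $|b_0|\le1$ and $\tilde b$ is a pilot estimator from the first half, we may therefore take $\mathcal B=\{|b|\le1:|b-\tilde b|\le Mn^{-1/2}\}$. This adds $\Pr(|\tilde b-b_0|>Mn^{-1/2})$ to the error probability.

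## 5 Concluding Remarks

Ranks remove the design from univariate quantile regression, but not from the single-index model. For $d\ge3$ we have found the exact Hölder order of the index distribution at which confidence intervals lose the univariate rate.

Three questions remain. Our bounds differ by logarithmic factors. For $a<2/5$ without Assumption (M), we prove only the lower bound and do not claim that it is sharp. Finally, our band uses $a$ and $L$ and is built to establish a rate, so an adaptive and practical version is still to be found.

## Appendix A. Technical Proofs For Section 2

Consider two models $P,\tilde P$ with the same design and the same Gaussian error, and with quantile functions $\xi,\tilde\xi$. By Pinsker's inequality, their sample laws are at total variation distance at most $\frac12\sqrt n\|\xi-\tilde\xi\|_{L_2(\mu)}$. Hence, if $C_n$ covers the quantile at $z$ with probability at least $1-\alpha$ under both,

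$$P\big(|C_n|\ge|\xi(z)-\tilde\xi(z)|\big)\ge1-2\alpha-\tfrac12\sqrt n\,\|\xi-\tilde\xi\|_{L_2(\mu)}. \tag{A.1}$$

**Proof of Theorem 2.1.** Choose positive integers $j_n\to\infty$ with $2^{j_n}\tau_n\to0$. Each value of $j_n$ occurs finitely often, so we can choose $\lambda_j>0$ with $\lambda_1\le1/2$, $\lambda_{j+1}\le\lambda_j/3$ and $\lambda_{j_n}\le n^{-2}$. Let $\nu$ be the law of $\sum_js_j\lambda_j$, where the $s_j$ are independent fair bits. Its distribution function $N$ is continuous, and $N(\sum s_j\lambda_j)=\sum s_j2^{-j}$.

Let $\mu$ be the equal mixture of $\nu\otimes\delta_0$ and the uniform law on $[-8,8]\times[-2,2]$. Let $z_0=(0,1)'$. Then $F_b=(N+G_b)/2$, where $G_b$ is the distribution function of the index under the uniform component. For $b\in[0,1]$ and $|x|\le6$ we have $G_b(x)=(x+8)/16$.

On $[-4,-3]\times[-2,2]$ we therefore have $U_b(z)=(z_1+bz_2+8)/32$. Least squares on the observations in this rectangle is uniformly root-$n$ consistent. This proves (i).

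Let $b,c\in[0,1]$. On the singular component, $U_b=U_c$. On the uniform component,

$$E|N(Z_1+bZ_2)-N(Z_1+cZ_2)|\le|b-c|/8,$$

and $b\mapsto G_b(z_1+bz_2)$ is Lipschitz with constant $1/4$. Since ranks lie in $[0,1]$, it follows that $\|U_b-U_c\|_{L_2(\mu)}^2\le|b-c|$.

For $b$ in the support of $\nu$, let $b^*$ be obtained by flipping bit $j_n$. This map preserves $\nu$, and the sample laws under $b$ and $b^*$ are within $n^{-1/2}$ in total variation. Since $U_b(z_0)=N(b)/2+(b+8)/32$, the two targets differ by at least $2^{-j_n-1}$. Put

$$E_n(b)=\{U_b(z_0)\in C_n,\ |C_n|<2^{-j_n-1}\}.$$

The events $E_n(b)$ and $E_n(b^*)$ are disjoint, so $\int P_b(E_n(b))\,\nu(db)\le1/2+n^{-1/2}$. If both properties in (ii) held, Fatou's lemma would make the lower limit of this integral at least $1-\alpha>1/2$. **Q.E.D.**

**Proof of Corollary 2.2.** The conditional distribution function of $Y$ given rank $u$ is $H(y|u)=\Phi(y-u+\Phi^{-1}(p))$, which satisfies their (S)(ii). Let $f(y|u)$ be its density and $f_Y$ the marginal density. Jensen's inequality gives $\int f(y|u)^2/f_Y(y)\,dy\le e$. By Cauchy–Schwarz, a set of marginal probability $\tau$ has conditional probability at most $\sqrt{e\tau}$, which gives their (S)(i). The index is continuously distributed and $Z$ is bounded, so (Z2) holds.

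By Theorem 2.1, it suffices to show that their interval has length $O_p(n^{-1/3})$. Let $h_n$ be their bandwidth. Given the covariates, the vector of kernel weights takes polynomially many values as the estimated coefficient varies. Almost surely, no nonhorizontal line contains three sample points. Also, the estimated rank of $z_0$ stays away from $0$ and $1$ with probability tending to one. The bounded weights thus have sum of exact order $nh_n$.

Apply Hoeffding's inequality to all such weight vectors and all $y\in n^{-1}\mathbb Z\cap[-1,2]$. On $[-1,2]$, their estimated distribution function is then within $O_p(\sqrt{\log n/(nh_n)})$ of a mixture of the $H(\cdot|u)$. Every such mixture has its $p$-th quantile in $[0,1]$ and a density bounded below on $[-1,2]$. The length is therefore $O_p(\sqrt{\log n/(nh_n)})$. This is $o_p(n^{-1/3})$, since $h_n=n^{-\delta}$ with $\delta<1/3$. **Q.E.D.**

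**Proof of Theorem 2.3.** Take $d=3$; for larger $d$, append zero coordinates.

*Step 1: the design.* Put $\Delta_0=\lambda_1=1$ and $n_0=0$. For $j\ge1$, choose $n_j>n_{j-1}$ with $\tau_{n_j}<\Delta_{j-1}/4$, and set

$$N_j=4jn_j,\quad\Delta_j=\frac{\Delta_{j-1}}{N_j},\quad A_j=8N_j^2,\quad\theta_j=\frac{e^{-n_j}}3,\quad\eta_j=\theta_jA_j^{-N_j-1},\quad\lambda_{j+1}=\frac{\lambda_j\eta_j}8.$$

For $0\le i<N_j$, let $x_{ji}=1+i/N_j$ and $v_j(i)=A_j^{i-N_j}(\theta_j,x_{ji},x_{ji}^2)'$. Let $\mu$ be the law of $\sum_j\lambda_jv_j(I_j)$, where the digits $I_j$ are independent and uniform on $\{0,\dots,N_j-1\}$.

For any $b$, the number $\beta_b'v_j(i)$ is $A_j^i$ times a nonzero polynomial in $i$ of degree at most two. By Rolle's theorem it takes each value at most three times. Each summand of the index thus has largest atom at most $3/4$. By Lévy (1931), a convergent series of independent discrete variables is atomless if the product of their largest atoms is zero. So $F_b$ is continuous.

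*Step 2: the orderings.* Fix a level $j$ and a digit $k$. Put $x=x_{jk}$ and $b=\theta_j(-2/x,1/x^2)'$, so that $|b|\le e^{-n_j}$. Then

$$\beta_b'v_l(i)=A_l^{i-N_l}\big[\theta_l-\theta_j+\theta_j(1-x_{li}/x)^2\big].$$

The bracket vanishes at $(l,i)=(j,k)$. For every other pair with $l\le j$ it lies in $[2\theta_l/A_l,\theta_l]$. Under the coefficient $0$ the bracket is $\theta_l$.

Under either coefficient, the values at a level $l\le j$ are therefore separated by at least $\eta_l$. They increase with $i$, except that under $b$ the digit $k$ comes first at level $j$. Since $|\beta_b'v_l(i)|\le1$ at every level, the levels beyond $l$ change a difference of two indices by at most $4\lambda_{l+1}<\lambda_l\eta_l$. Both orderings are thus lexicographic in the first $j$ digits.

*Step 3: the ranks.* Each string of $j$ digits occupies a rank interval of length $\Delta_j$. Passing from $0$ to $b$ moves each string ending in $k$ down by $k$ intervals, and every other string by at most one. Hence $|U_b-U_0|\le2\Delta_j$ when $I_j\ne k$, and

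$$n_j\|U_b-U_0\|_{L_2(\mu)}^2\le n_j\big(4N_j^{-2}+N_j^{-1}\big)\le1/(2j).$$

If $z$ has digit $k\ge N_j/2$ at level $j$, then $|U_b(z)-U_0(z)|\ge(k-1)\Delta_j\ge\Delta_{j-1}/4>\tau_{n_j}$. Almost every $z$ has infinitely many such levels. Apply (A.1) along them, with $n=n_j$ and $\alpha+o(1)$ in place of $\alpha$. **Q.E.D.**

## Appendix B. Technical Proofs For Section 3

Put $\rho=n^{-1/2}$ and $\delta_n=n^{-\kappa_0/a}$. The definition of $\kappa_0$ gives

$$\delta_n\le\rho\qquad\text{and}\qquad(\rho/\delta_n)^{(d-2)/2}=n^{1-2\kappa_0}. \tag{B.1}$$

**Proof of Theorem 3.1.** The upper bounds follow from Theorem 4.1, since $|\mathrm{CB}|\le2L$ always. It suffices to prove the lower bound for $\mathcal P_n^+(a)$.

*The case $\kappa=2/5$.* Let $Z=(T,0,\dots,0)'$ with $T$ uniform on $[0,1]$, and let $b_0=0$. Fix a smooth compactly supported $\psi$ with $\psi(0)=1$. For each $u_0\in[0,1]$, compare the links $u$ and $u+cn^{-2/5}\psi(n^{1/5}(u-u_0))$ under Gaussian errors. For small $c$, both satisfy (S) and (M), and their $L_2$ distance is $O(cn^{-1/2})$. Apply (A.1) and integrate over $u_0$.

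*The case $\kappa<2/5$.* Now $d\ge3$ and $\kappa=\max(1/3,\kappa_0)$. Put $\gamma=\delta_n/(2\rho)\le1/2$. Take a maximal $2\sqrt\gamma$-separated set $v_1,\dots,v_K$ of unit vectors in $\mathbb R^{d-1}$. Then $v_k'v_l\le1-2\gamma$ for $k\ne l$, and $K\ge cn^{1-2\kappa_0}$ by (B.1).

Let $N=\lceil\Lambda n^\kappa\rceil$, where $\Lambda\ge1$ is a constant. Assign labels $k(j)\in\{1,\dots,K\}$ to $j=1,\dots,N$, using each label at most $\lceil N/K\rceil$ times. Let $J$ be uniform on $\{1,\dots,N\}$, let $S$ be independent and uniform on $[-1,1]$, and put

$$Z=\big(J/N+\rho(1-\gamma)S,\ \ Sv_{k(J)}'\big)'.$$

Consider the Gaussian submodel with coefficients $0$ and $b_k=-\rho v_k$, all of which satisfy (R). On segment $j$, the index is $j/N$ plus a multiple of $S$. Under $0$ the multiple is $\rho(1-\gamma)\ge\rho\gamma$. Under $b_k$ it is $\rho(1-\gamma-v_k'v_{k(j)})$, which equals $-\rho\gamma$ if $k(j)=k$ and is at least $\rho\gamma$ otherwise.

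We check (H$_a$). In every case, segment $j$ spreads mass $1/N$ uniformly over an interval centered at $j/N$. Its length lies between $2\rho\gamma=\delta_n\ge N^{-1/a}$ and $4\rho$, and $4\rho\le1/(2N)$ for large $n$. An interval of length $x<1/(2N)$ meets at most one of these intervals, so it has mass at most $N^{-1}\min(1,xN^{1/a})\le x^a$. A longer interval has mass at most $\min(1,x+2/N)\le5x^a$.

On segment $j$, the rank under $0$ is $(j-1/2+S/2)/N$. Under $b_k$ the sign of $S$ is reversed if $k(j)=k$, and the rank is unchanged otherwise. Thus

$$n\|U_{b_k}-U_0\|_{L_2(\mu)}^2\le\frac n{N^2}\Big(\frac1K+\frac1N\Big)\le\frac C{\Lambda^2}.$$

For a point $z$ with coordinates $(j,s)$, apply (A.1) to $0$ and $b_{k(j)}$. For large $\Lambda$ we get $P_0(|C_n(z)|\ge|s|/N)\ge(1-2\alpha)/2$. Integrating gives $E_0\int|C_n|\,d\mu\ge(1-2\alpha)/(4N)$. **Q.E.D.**

## Appendix C. Technical Proofs For Section 4

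Throughout, $n$ is large and $C$ depends only on $d,a,L$. Write $U=U_{b_0}$, $R_i=R_i^{b_0}$, $D_b=U_b-U$ and $\phi_i(t)=\Pr(\varepsilon_i\le t|Z_i)-p$. Covariate points are taken in the support of $\mu$. The set $V$ is semialgebraic, so the suprema below are universally measurable.

We use three standard facts; see Boucheron, Bousquet, and Lugosi (2005, Sections 3 and 5) for the first and third.

* **(F1)** By the Vapnik–Chervonenkis inequality, $\sup_{b,x}|\widehat F_b(x)-F_b(x)|\le e_n$ with probability at least $1-1/n$. We work on this event.
* **(F2)** Take polynomially many pairs $(A,(t_i)_{i\in A})$, determined by the covariates and, for the second half of the sample, by the first half. By Hoeffding's inequality, with probability at least $1-1/n$, all of them satisfy $\big|\sum_A(1\{\varepsilon_i\le t_i\}-p-\phi_i(t_i))\big|\le C\sqrt{|A|\log n}$.
* **(F3)** Suppose a class of sets has polynomially many traces on any $2n$ points, and let $\widehat\mu$ be the empirical measure of $n$ independent draws. With probability at least $1-1/n$, every set $G$ in the class satisfies $\mu(G)\le2\widehat\mu(G)+C\log n/n$.

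The values of $\widehat U_b$ at any $2n$ points are determined by the signs of $2n^2$ affine functions of $b$. They thus form $O(n^{2d})$ patterns. This verifies the counting condition in every use of (F2) and (F3) below.

For $b\in\mathcal B$ we have $|(Z-z)'(\beta_b-\beta_{b_0})|\le4L\rho$. In case (I) this gives $|D_b|\le L(4L\rho)^a=o(h)$, and so

$$|D_b(z)|\le h\qquad\text{and}\qquad|R_i^b-R_i|\le h. \tag{C.1}$$

**Lemma C.1** *With probability at least $1-C/n$, Step 1 has a solution, and every solution satisfies $\|\widehat m-m_0\|_\infty\le Cr$.*

**Proof.** Take $b_0$ and a net element $m_1$ within $1/n$ of $m_0$. The $R_i$ are almost surely distinct, and $|m_1(R_i)-\xi(Z_i)|\le Le_n+1/n$. Since $|A|e_n\le C_1\sqrt{|A|\log n}$, (F2) shows that this pair satisfies (2).

Now take any solution $(\widehat m,b)$. Put $f=\widehat m-m_0$ and suppose that $M=\|f\|_\infty\ge2Kr$, where $K$ is a large constant. The constants $C$ below do not depend on $K$.

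The mean value theorem on intervals of length $32h$ gives $\|f'\|_\infty\le M/(16h)+64Lh$. So $f$ has constant sign and $|f|\ge Kr$ on some interval of length $4h$. Choose $u,v\in n^{-1}\mathbb Z$ with $h\le v-u\le2h$ such that this interval contains $[u-h,v+h]$. Let $s=m_0'(u)$, and let $\pi$ be the projection onto $[u,v]$.

Suppose first that $f>0$ there and $s\ge0$. Define

$$Q=\{i:R_i^b\ge u,\ R_i\le v\},\qquad Q^+=Q\cap\{i:R_i^b>R_i\},\qquad q_i=\pi(R_i^b)-\pi(R_i).$$

Both rank vectors are permutations of $(1/n,\dots,1)$. Hence $|Q|\ge nh$ and $\sum_{i\le n}q_i=0$. Moreover, $q_i\ge0$ on $Q^+$, and $q_i>0$ implies $i\in Q^+$. We claim that

$$\widehat m(R_i^b)-\xi(Z_i)\ge t_i:=Kr/2+sq_i\quad\text{for }i\in Q. \tag{C.2}$$

In case (I), both ranks lie in $[u-h,v+h]$ by (C.1). So $\widehat m(R_i^b)-m_0(R_i)\ge Kr+s(R_i^b-R_i)-Cr$, and $R_i^b-R_i\ge q_i$ on $Q$. In case (II), monotonicity gives

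$$\widehat m(R_i^b)-m_0(R_i)\ge\widehat m(\pi R_i^b)-m_0(\pi R_i)\ge Kr+sq_i-Cr.$$

Since $|m_0(R_i)-\xi(Z_i)|\le Le_n$, the claim follows for large $K$.

The $t_i$ depend on the solution only through $u$, $v$ and the rank vector, so (F2) applies. Together with (2) and (C.2), it gives

$$\sum_{i\in A}\phi_i(t_i)\le C\sqrt{|Q|\log n}\le Cr|Q|\quad\text{for }A=Q\text{ and }A=Q^+.$$

On $Q^+$ we have $\phi_i(t_i)\ge sq_i/L$. Therefore $s\sum_{i\le n}q_i^-=s\sum_{i\le n}q_i^+\le Cr|Q|$. On $Q$ we have $\phi_i(t_i)\ge Kr/(2L)-Lsq_i^-$. Summing gives $K\le C$, a contradiction for large $K$.

If $f>0$ and $s<0$, which occurs only in case (I), exchange $R^b$ and $R$ in the definitions of $Q$, $Q^+$ and $q_i$, and use $|s|$ in $t_i$. If $f<0$, use $|s|$ and make this exchange when $s\ge0$ instead. Then (C.2) becomes $\widehat m(R_i^b)-\xi(Z_i)\le-t_i$, and the same argument applies to $-\phi_i(-t_i)$. **Q.E.D.**

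**Proof of Lemma 4.2.** The first assertion follows from Lemma C.1 and (F1). Condition on the first half of the sample.

For $b=b_0$, the left side of (3) is at most $\varsigma\sum_A(1\{\varepsilon_i\le0\}-p)$. So $b_0$ passes (3) by (F2), and it passes the Hölder test by (F1).

Let $b\in V$, and take $c=b_0$ and $\varsigma=1$ in (3). On $A$ we have $\widehat g_b-\epsilon_n-\xi\ge t/2\ge t/(2L)$, and $\phi_i(t/(2L))\ge t/(2L^2)$. By (3) and (F2), $t|A|\le C\sqrt{|A|\log n}$, so $|A|\le C\log n/t^2$. The other sign is symmetric. Now (F3) gives

$$\mu\big(|\widehat g_b-\widehat g_{b_0}|>t\big)\le C\log n/(nt^2)$$

for every $t$ in the grid. For general $t\in[8\epsilon_n,2L]$, use the grid value in $(t/4,t/2]$ and the first assertion. For $t>2L$ the set is empty. **Q.E.D.**

From now on we fix a sample for which (F1) and the conclusions of Lemma 4.2 hold. In case (I), put $H=h$ and $\sigma(z)=|m_0'(U(z))|+h$. In case (II), put $H=1$ and $\sigma=1$. In both cases $\sigma\le C$, $|D_b|\le H$ for $b\in V$, and

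$$\sigma(z)\le C\sigma(y)\quad\text{whenever }|U(z)-U(y)|\le2H. \tag{C.3}$$

Taylor's formula in case (I), and Assumption (M) in case (II), give $|g_b-\xi|\le L\sigma|D_b|$ and $\sigma|D_b|\le L|g_b-\xi|+Cr$. Put $D^*=\sup_{b\in V}|D_b|$. Then, for some constant $C_5$,

$$|\mathrm{CB}|\le C(r+\sigma D^*),\qquad\mu\big(\sigma|D_b|>t\big)\le\frac{C\log n}{nt^2}\quad(b\in V,\ t\ge C_5r). \tag{C.4}$$

Under (H$_a$), every $b\in V$ also satisfies

$$F_b(x+\delta)-F_b(x-)\le\omega(\delta):=L\delta^a+4e_n. \tag{C.5}$$

We bound $\int\sigma D^*d\mu$ in two ways. The first uses a classical approximation, whose short proof we recall.

**Lemma C.2** *(Dudley, 1974; Bronshtein and Ivanov, 1975) Let $V\subset\mathbb R^{d-1}$ be a nonempty subset of a ball of radius $\rho$, and let $\eta>0$. There is $W\subset V$ with $|W|\le C(1+\rho/\eta)^{(d-2)/2}$ such that $\sup_{b\in V}x'b\le\max_{c\in W}x'c+\eta|x|$ for all $x$.*

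**Proof.** Rescale to the unit ball, and let $G$ be the closed convex hull of $V$. Project onto $G$ a $\sqrt\eta/2$-net of the sphere of radius $2$.

For a unit vector $x$, let $q$ maximize $x'q$ on $G$, and let $y=q+sx$ lie on that sphere, with $s\ge1$. Then $y$ projects to $q$. Let $y_1$ be the nearest net point and $q_1$ its projection. We have $|q-q_1|\le|y-y_1|$ and $(y_1-q_1)'(q-q_1)\le0$. Hence

$$sx'(q-q_1)\le(y-y_1)'(q-q_1)\le\eta/4.$$

By Carathéodory's theorem, each $q_1$ is within $\eta/2$ of a convex combination of $d$ points of $V$. These points form $W$. **Q.E.D.**

**Lemma C.3** *Under (H$_a$), $\int\sigma D^*d\mu\le C(r+n^{-\kappa_0}\sqrt{\log n})$. If $d=2$, then $\int\sigma D^*d\mu\le Cr$, without use of (C.5).*

**Proof.** Let $t$ be at least a large multiple of $r$. For $c\in V$ define

$$\Gamma_c(z)=\big\{y:\ (U(y)-U(z))(U_c(y)-U_c(z))\le0,\ \ \sigma(z)|U(y)-U(z)|>t\big\}.$$

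If $y\in\Gamma_c(z)$, then $|U(y)-U(z)|\le|D_c(y)|+|D_c(z)|\le2H$. So one of the two points, say $x$, satisfies $|U(y)-U(z)|\le2|D_c(x)|$. By (C.3), it also satisfies $\sigma(z)\le C\sigma(x)$ and $\sigma(x)|D_c(x)|>t/C$. Given $x$, the other point ranges over a set of mass at most $4|D_c(x)|$, because $U$ is uniform. Fubini's theorem and (C.4) give

$$\int\sigma(z)\,\mu(\Gamma_c(z))\,\mu(dz)\le C\int\sigma|D_c|\,1\{\sigma|D_c|>t/C\}\,d\mu\le\frac{C\log n}{nt}. \tag{C.6}$$

Take $W$ from Lemma C.2 with $\eta=\delta_n/(2L)$. By (B.1), $|W|\le Cn^{1-2\kappa_0}$. If $b\in V$ and $|(y-z)'\beta_b|>\delta_n$, then $(y-z)'\beta_c$ has the same sign for some $c\in W$.

Now $|D_b(z)|$ is at most the mass of the symmetric difference of $\{y:(y-z)'\beta_b\le0\}$ and $\{y:U(y)\le U(z)\}$. Every $y$ in this difference satisfies $|(y-z)'\beta_b|\le\delta_n$, or satisfies $|U(y)-U(z)|\le t/\sigma(z)$, or belongs to $\Gamma_c(z)$ for some $c\in W$. Hence

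$$\sigma(z)D^*(z)\le C\omega(\delta_n)+2t+\sum_{c\in W}\sigma(z)\mu(\Gamma_c(z)). \tag{C.7}$$

Integrate, apply (C.6), and take $t=C(r+n^{-\kappa_0}\sqrt{\log n})$.

For $d=2$, take $c_-\le c_+$ in $V$. If $b\in[c_-,c_+]$, then $(y-z)'\beta_b$ is a convex combination of its values at $c_-$ and $c_+$. So (C.7) holds for the supremum over $V\cap[c_-,c_+]$, with $W=\{c_-,c_+\}$ and without the term $\omega(\delta_n)$. Take $t=Cr$, let these intervals increase to cover $V$, and use monotone convergence. **Q.E.D.**

The second bound starts from the subset-sum argument of Kane, Lovett, Moran, and Zhang (2017).

**Lemma C.4** *Let $|z_1|,\dots,|z_M|\le L$ and $0<\delta\le1/2$. Call $i$ exposed if, for some $\beta$ with $|\beta|\le2$, the numbers $\beta'z_l$, $l\ne i$, are strictly increasing in $l$ and all exceed $\beta'z_i+\delta$. At most $C\log(1/\delta)$ indices are exposed.*

**Proof.** Deleting points preserves exposure, so suppose that all indices are exposed. Put $y_k=z_{2k}-z_{2k-1}$ for $k\le m=\lfloor M/2\rfloor$.

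Up to sign, the difference of the sums over two distinct subsets of $\{1,\dots,m\}$ is $y_k+\sum_{l<k}s_ly_l$ for some $k$, with $s_l\in\{-1,0,1\}$. Let $\beta$ expose the index $2k-1$. Then $\beta'y_l>0$ for $l<k$, and

$$\sum_{l<k}\beta'y_l\le\beta'z_{2k}-\min_{j\ne2k-1}\beta'z_j<\beta'y_k-\delta.$$

The difference therefore has norm greater than $\delta/2$. All $2^m$ subset sums lie in a ball of radius $2Lm$, so comparing volumes gives $2^m\le(1+8Lm/\delta)^d$. **Q.E.D.**

**Lemma C.5** *Under (H$_a$), $\int\sigma D^*d\mu\le Cn^{-1/3}(\log n)^{7/3}$.*

**Proof.** Put $\delta=n^{-1/a}$, so that $\omega=\omega(\delta)\le r$. Let $w=K(\log n/n)^{1/3}$. Partition $[0,1]$ into $\lceil1/H\rceil$ equal intervals and fix one of them, $I_0$. Let $\sigma_0$ be the infimum of $\sigma$ on $\{U\in I_0\}$, and put $v=w/\sigma_0$. For a large constant $K$, (C.4) gives

$$\mu\big(U\in I_0,\ |D_b|>v\big)\le Cw/K^3\le v/2\quad\text{for every }b\in V. \tag{C.8}$$

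We claim that every interval $I\subset I_0$ of length $\ell$ satisfies

$$\mu\big(U\in I,\ D^*>\ell+v+\omega\big)\le Cv\log n. \tag{C.9}$$

Cut $I$ into intervals of length $v$, discarding a remainder shorter than $v$. Take every fourth interval, and let $S_1,\dots,S_M$ be their preimages under $U$, in increasing order. Draw $X_l$ from $\mu(\cdot|S_l)$ independently. Let $E=\{z:\inf_{b\in V}D_b(z)<-(\ell+v+\omega)\}$.

Condition on $X_i=z\in E$, and choose $b\in V$ with $D_b(z)<-(\ell+v+\omega)$. Each $S_l$ has mass $v$. By (C.8) and a union bound, all the other points satisfy $|D_b(X_l)|\le v$ with probability at least $1/2$.

On that event, the numbers $U_b(X_l)$, $l\ne i$, are strictly increasing, since the $U(X_l)$ are at least $3v$ apart. They also exceed $U_b(z)+\omega$. By (C.5), $\beta_b$ exposes $i$. Taking expectations in Lemma C.4,

$$\frac1{2v}\sum_i\mu(E\cap S_i)\le C\log n.$$

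Positive displacements are handled by using $-\beta_b$ and reversing the order. Summing over the four classes of intervals proves (C.9).

Put $T=(D^*-v-\omega)^+$, so that $T\le2|I_0|$. Let $\ell_k=2^{-k}|I_0|$ and $k_1=\lceil\log_2n\rceil$. Then

$$T\le\ell_{k_1}+\sum_{k=0}^{k_1}2\ell_k1\{T>\ell_k\}.$$

For each $k$, apply (C.9) to the $2^k$ dyadic subintervals of $I_0$. This gives $\int_{U\in I_0}T\,d\mu\le C|I_0|(1/n+v\log^2n)$. By (C.3),

$$\int_{U\in I_0}\sigma D^*d\mu\le C|I_0|\big(r+w\log^2n\big).$$

Sum over $I_0$. **Q.E.D.**

**Proof of Theorem 4.1.** Coverage follows from $b_0\in V$ and $|\widehat g_{b_0}-\xi|\le\epsilon_n$. Integrating the tail bound in Lemma 4.2 gives

$$\int|\widehat g_b-\xi|\,d\mu\le9\epsilon_n+\frac{C\log n}{n\epsilon_n}\le Cr.$$

Parts (ii) and (iii) follow from (C.4) and Lemmas C.3 and C.5. **Q.E.D.**
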